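# Sharp Complexity Thresholds for Minimizing Envy in House Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider three ways of minimizing envy when each of $n$ agents must receive one of $m\ge n$ houses: minimizing the number of envious agents (OHA), the largest number of agents envied by one agent (EHA), and the total number of envy relations (UHA). Madathil, Misra and Sethia proved hardness results for the first two problems. They left open the complexity of UHA, and of OHA for strict rankings. We show that both are NP-complete.

For binary valuations, we classify all three problems as polynomial or NP-complete under every pair of bounds $(d,\Delta)$, where each agent values at most $d$ houses and each house is valued by at most $\Delta$ agents. With the permitted envy as the parameter, OHA and UHA are fixed-parameter tractable for $d=2$. For $d,\Delta\ge3$, OHA is W[1]-complete and UHA is W[2]-hard. For rankings, both are W[P]-complete.

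## 1 Introduction

In house allocation, $n$ agents have preferences over $m\ge n$ houses, and each agent must be given a house of her own. An agent envies another if she strictly prefers the other's house. Gan, Suksompong and Voudouris [10] showed how to decide in polynomial time whether envy can be avoided. When it cannot, we would like to have as little of it as possible.

Madathil, Misra and Sethia [16] studied three versions of this task. Call the number of agents whom an agent envies her *amount of envy*. *Optimal House Allocation* (OHA) minimizes the number of agents for whom this amount is positive. *Egalitarian House Allocation* (EHA) minimizes the largest amount, and *Utilitarian House Allocation* (UHA) minimizes the sum.

The objectives can disagree even for binary valuations. Suppose that four agents value $h_1$ and $h_2$, three value only $h_3$, and two value only $h_4$. There are seven further houses that nobody values, so at least two of $h_1,\dots,h_4$ must be allocated. The best choice for OHA is $\{h_1,h_2\}$, with two envious agents and total envy four. The best choice for UHA is $\{h_3,h_4\}$, with three envious agents and total envy three.

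A binary instance is a *$(d,\Delta)$-instance* if each agent values at most $d$ houses and each house is valued by at most $\Delta$ agents, where $d,\Delta\in\{1,2,\dots\}\cup\{\infty\}$. Let $k$ be the target value of the objective. The results of [16] include the following.

- OHA is NP-complete on $(2,\infty)$-instances. On $(\infty,3)$-instances it is NP-complete, and W[1]-hard in $k$.
- EHA is NP-complete for $k=1$ on $(2,10)$-instances and for strict rankings.
- All three problems are polynomial for $d=1$, and OHA is polynomial for $\Delta\le2$.

That paper leaves UHA open, both for binary valuations and for rankings. It also leaves OHA open for strict rankings.

#### Our Contributions.

We answer these questions and find the exact degree bounds at which hardness begins. Table 1 gives an overview.

**Theorem 1.** *Fix $d$ and $\Delta$, and restrict the input to $(d,\Delta)$-instances.*

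1. *OHA and UHA are solvable in polynomial time if $d=1$ or $\Delta\le2$, and are NP-complete otherwise.*
2. *If $d=2$, then OHA and UHA are solvable in time $2^{O(k)}m^{O(1)}$. If $d,\Delta\ge3$, then OHA is W[1]-complete and UHA is W[2]-hard, parameterized by $k$.*
3. *EHA is solvable in polynomial time if $d=1$, or $\Delta\le2$, or $(d,\Delta)=(2,3)$. For every other pair and every fixed $k$, it is NP-complete if $1\le k\le\min\{d-1,\Delta-2\}$, and solvable in polynomial time otherwise.*

**Theorem 2.** *For strict rankings, and also for rankings with ties, OHA and UHA are NP-complete, and W[P]-complete parameterized by $k$.*

**Hardness Results.** Each binary reduction for OHA in [16] leaves one of the two degrees unbounded. We bound both at once, at the smallest values not covered by polynomial algorithms, and we obtain the same threshold for UHA. For EHA with $d=2$, we lower the bound on $\Delta$ from ten to four. For rankings, a single reduction from monotone circuits handles OHA and UHA.

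**Algorithmic Results.** For $d=2$, we express the costs in terms of a multigraph on the houses. This gives the parameterized algorithms and a closed formula for EHA on $(2,3)$-instances. We also show that binary OHA lies in W[1], with no degree bounds. Hence, unless W[1] = W[2], binary UHA has no parameterized reduction to binary OHA.

| | $d=1$ or $\Delta\le2$ | $d=2,\ \Delta=3$ | $d=2,\ \Delta\ge4$ | $d,\Delta\ge3$ | Strict rankings |
|---|---|---|---|---|---|
| **OHA** | P [16] | NP-c, FPT | NP-c, FPT | NP-c, W[1]-complete | NP-c, W[P]-complete |
| **EHA** | P | P | NP-c for $k=1$ | NP-c for $k=1$ | NP-c for $k=1$ [16] |
| **UHA** | P | NP-c, FPT | NP-c, FPT | NP-c, W[2]-hard | NP-c, W[P]-complete |

*Table 1. The first four columns concern binary valuations. "NP-c" means NP-complete, and the parameter is $k$.*

#### Related Work.

Kamiyama, Manurangsi and Suksompong [15] first proved that binary OHA is NP-complete, by a reduction from a minimum coverage problem. Aigner-Horev and Segal-Halevi [2] studied envy-free matchings, in which agents may stay unmatched. Hosseini, Kumar and Roy [12] minimized envy subject to maximum welfare, and listed the minimization of total envy for $m>n$ as open. Hosseini, Roy and Sethia [13] also report its complexity as unknown. They solve OHA for single-peaked and single-dipped rankings, and give an algorithm parameterized by the number of reallocations and the maximum degree. Variants in which envy is confined to a social network appear in [7, 14].

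For $d=2$ and $k=1$, EHA amounts to deleting vertices from a multigraph to obtain a pseudoforest, a problem studied by Philip, Rai and Saurabh [19]. Our polynomial case parallels the tractability of Feedback Vertex Set on subcubic graphs [20].

#### Organization of the paper.

Section 2 fixes notation, and Section 3 reformulates the binary problems. Sections 4, 5 and 6 treat OHA, EHA and UHA. Results with a common proof for OHA and UHA appear in Section 4.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. An allocation is an injection $\Phi:A\to H$ from agents to houses. The decision version of each problem asks for an allocation whose objective value is at most $k$. All three are clearly in NP.

**Binary Preferences.** Agent $a$ values the houses in a set $\mathcal P(a)$. She envies $b$ if $\Phi(a)\notin\mathcal P(a)$ and $\Phi(b)\in\mathcal P(a)$. The *preference graph* $G$ joins each agent to the houses she values. For $S\subseteq H$, let $N(S)$ be the set of agents who value a house of $S$, and let $\deg(h)=|N(\{h\})|$. As in [16], $G$ may have isolated vertices, called *dummy* agents and houses.

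**Parameterized Complexity.** We use two standard machine characterizations [4, 9]. Here $x$ is the input and $f$ is a computable function.

- A problem is in W[P] if a nondeterministic Turing machine decides it in time $f(k)|x|^{O(1)}$ using $f(k)\log|x|$ nondeterministic bits.
- A problem is in W[1] if a nondeterministic random access machine decides it with running time, addresses and stored numbers bounded by $f(k)|x|^{O(1)}$, and guesses numbers only during its last $f(k)$ steps.

Our reductions start from the following problems.

- Clique is NP-complete, and W[1]-complete in the solution size [8, 11].
- Independent Set and Vertex Cover are NP-complete on cubic graphs [11].
- Set Cover is W[2]-hard in the solution size [8].
- Weighted Monotone Circuit Satisfiability asks whether a circuit of AND and OR gates is satisfied by an assignment with at most $k$ true inputs. It is W[P]-complete [1, 9]. It is also NP-hard, since it generalizes Vertex Cover.

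**Algorithmic Tools.** We need three known results.

**Fact A** [10]. *For rankings with ties, the existence of an envy-free allocation can be decided in polynomial time.*

**Fact B** [18]. *Given a finite set $\Omega$ and an integer $\ell$, one can construct in time $2^{O(\ell)}|\Omega|^{O(1)}$ a family of subsets of $\Omega$ with the following property. For all disjoint $Y,Z\subseteq\Omega$ with $|Y|+|Z|\le\ell$, some member contains $Y$ and avoids $Z$.*

In a digraph $D$, a *$u$–$z$ separator* is a set $Y$ of vertices, other than $u$ and $z$, that meets every path from $u$ to $z$. Let $R(u,Y)$ be the set of vertices reachable from $u$ in $D-Y$. An inclusion-minimal separator $Y$ is *important* if no separator $Y'$ satisfies $|Y'|\le|Y|$ and $R(u,Y)\subsetneq R(u,Y')$.

**Fact C** [6, Lemma 4.2]. *There are at most $4^k$ important $u$–$z$ separators of size at most $k$, and they can be listed in time $4^k|D|^{O(1)}$.*

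## 3 Pre-processing Binary Instances

Let $G$ be a bipartite graph with sides $A$ and $H$ of any sizes, and let $q\le|H|$ be an integer, the *quota*. A *selection* for $(G,q)$ consists of a set $S\subseteq H$ with $|S|\ge q$ and a matching $M$ of $G$ whose houses lie in $S$. The *load* of an agent $a$ is $0$ if she is matched, and $|\mathcal P(a)\cap S|$ otherwise. The quota versions of OHA, EHA and UHA minimize the number of positive loads, the maximum load and the total load.

**Lemma 3.** *For each objective, a binary instance has the same optimum as $(G,n)$. Conversely, from a pair $(G,q)$ with $0\le q\le|H|$, we obtain a binary instance with the same optimum by adding $q$ dummy agents and $|A|$ dummy houses.*

*Proof.* Given an allocation $\Phi$, select $\Phi(A)$ and match each agent to her house if she values it. The loads equal the amounts of envy. Given a selection with $|S|\ge n$, extend $M$ to an injection $A\to S$. Each agent's envy is then at most her load.

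In the second statement, the new instance has $|A|+q$ agents and $|A|+|H|$ houses. Dummy agents have load zero, and dummy houses can be selected for free. So its quota $|A|+q$ amounts to selecting at least $q$ original houses. ∎

From now on we treat binary instances in this form. The *surplus* of $S\subseteq H$ is $\sigma(S)=|N(S)|-|S|$. Every selection satisfies

$$\text{total load}\ \ge\ \text{number of positive loads}\ =\ |N(S)|-|M|\ \ge\ \sigma(S).\tag{1}$$

Call $G$ *reduced* if $\sigma(Y)\ge1$ for every nonempty $Y\subseteq H$. In a reduced graph, every house has degree at least two, and Hall's theorem gives a matching that saturates $H$. The next lemma is a form of the expansion rule of [16] and of the decomposition in [2].

**Lemma 4.** *By deleting vertices and adjusting $q$, we can make $G$ reduced in polynomial time without changing any of the three optima.*

*Proof.* Let $Y$ be an inclusion-minimal nonempty set with $\sigma(Y)\le0$. Then $N(Y)$ can be matched into $Y$. This is clear if $|Y|=1$. Otherwise, every nonempty proper subset of $Y$ has positive surplus. Hence $|N(Y)|=|Y|$, and Hall's theorem applies.

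Delete $Y\cup N(Y)$ and decrease $q$ by $|Y|$. A selection for the old instance restricts to one for the new instance, and the remaining agents keep their loads. A selection for the new instance extends by $Y$ and the above matching, which adds only zero loads. We repeat this step as long as possible.

It remains to find $Y$. By Hall's theorem, a set $Z\subseteq H$ has a nonempty subset of surplus at most zero exactly when duplicating some house of $Z$ gives a set that no matching saturates. Start from $Z=H$ and discard houses while this test remains positive. ∎

When $d\le2$, let $\Gamma$ be the multigraph on $H$ with one edge $\mathcal P(a)$ for each agent $a$ who values two houses. Let $e(S)$ count the edges of $\Gamma[S]$, and let $\operatorname{tr}(S)$ count its components that are trees. Two parallel edges count as a cycle. Define

$$\tau(S)=\sum_{h\in S}(\deg(h)-2)+\operatorname{tr}(S).$$

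**Lemma 5.** *Suppose that $d\le2$ and every house has degree at least two. For a fixed set $S$, the minimum number of positive loads is $\sigma(S)$, and the minimum total load is $\tau(S)$. Both quantities are additive over the components of $\Gamma[S]$. Neither increases if we add a house of degree two that is adjacent to $S$ in $\Gamma$.*

*Proof.* No agent values houses in two components of $\Gamma[S]$, so we can treat each component $C$ separately. Its total load is

$$\sum_{h\in C}\deg(h)-\sum_{a\text{ matched into }C}|\mathcal P(a)\cap C|.$$

The second sum is at most $2|C|$. If $C$ contains a cycle, take a connected spanning subgraph with exactly one cycle. Its edges can be matched bijectively to incident vertices, which attains $2|C|$.

If $C$ is a tree, it has only $|C|-1$ edges, so the sum is at most $2|C|-1$. Root $C$ at a house incident with at most one edge of $C$. Match every other house to the edge toward the root. The root has degree at least two, so it can be matched to an agent who is not an edge of $C$. This attains $2|C|-1$.

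Thus the minimum total load is $\tau(S)$. These matchings saturate $S$, so by (1) the minimum number of positive loads is $\sigma(S)$.

Finally, adding an adjacent house of degree two adds at most one agent to $N(S)$ and leaves $\sum(\deg(h)-2)$ unchanged. The new component contains an old one, which is a tree whenever the new one is. So neither $\sigma$ nor $\tau$ increases. ∎

## 4 Optimal House Allocation

### 4.1 Polynomial Time Algorithms for OHA

The case $d=1$ of the following proposition is from [16], as is the case $\Delta\le2$ for OHA. We give a short proof that covers all three objectives.

**Proposition 6.** *OHA, EHA and UHA are solvable in polynomial time if $d=1$ or $\Delta\le2$.*

*Proof.* Reduce the instance. If $q\le0$, all optima are zero, so assume $q\ge1$.

If $d=1$, different houses have disjoint neighborhoods. Selecting and matching $h$ creates $\deg(h)-1$ loads equal to one. For OHA and UHA, we therefore take the $q$ houses of smallest degree.

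If $\Delta\le2$, regard each house as an edge between its two agents. These edges form a forest, since a cycle would have surplus zero. A set of houses meeting $j$ trees has surplus at least $j$. Conversely, select $j$ entire trees, root each at a leaf, and match every other agent to her edge toward the root. This leaves exactly $j$ positive loads, all equal to one. For OHA and UHA, we therefore take the largest trees until the quota is met.

In both cases the maximum load is one, which is optimal for EHA by (1). ∎

### 4.2 Hardness Results for OHA

**Theorem 7.** *OHA is NP-complete on $(2,3)$-instances.*

*Proof.* Let $(X=(V,E),t)$ be an instance of Clique. Put $\nu=|V|$, $c=\binom t2$ and $L=t\nu+1$. We may assume $3\le t\le\nu$ and $c\le|E|$. We construct $\Gamma$ and take its edges as the agents.

- For each $v\in V$, create a cycle $C_v$ of $\nu$ houses.
- For each $uv\in E$, create a path $P_{uv}$ of $L$ houses. Join one end to a house of $C_u$ and the other end to a house of $C_v$. No cycle house is used twice in this way.

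All houses have degree two or three. Set $r=cL+t\nu$, $q=|H|-r$ and $k=|E|-c$. Since $e(H)-|H|=|E|$, every $R\subseteq H$ satisfies

$$\sigma(H\setminus R)=|E|-(e(R)-|R|).$$

By Lemma 5, we have a yes-instance exactly when some $R$ has $|R|\le r$ and $e(R)-|R|\ge c$.

**The forward direction.** The cycles and paths of a $t$-clique form such a set $R$.

**The reverse direction.** Repeatedly remove from $R$ a house with at most one neighbor in $R$. This does not decrease $e(R)-|R|$. Afterwards, each path $P_{uv}$ either avoids $R$ or lies in $R$ together with both of its attachment houses. Let $E'$ be the set of edges whose paths lie in $R$. Then

$$c\le e(R)-|R|=|E'|+\sum_{v\in V}\bigl(e(R\cap C_v)-|R\cap C_v|\bigr).$$

A summand is zero if $R\cap C_v$ is empty or all of $C_v$, and negative otherwise. Also $|E'|\le c$, because $r<(c+1)L$. Hence $|E'|=c$, and $R$ contains every cycle $C_v$ that it meets. The bound on $|R|$ leaves room for at most $t$ cycles. So the $\binom t2$ edges of $E'$ span at most $t$ vertices and form a clique. ∎

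We turn to strict rankings. The algorithm of [10] repeatedly discards contested houses. Our reduction makes this process evaluate a circuit.

**Theorem 8.** *For strict rankings, OHA and UHA are NP-hard, and W[P]-hard parameterized by $k$.*

*Proof.* Take an instance of Weighted Monotone Circuit Satisfiability with parameter $k$. We may assume that every gate has two incoming wires, the output is a gate, every node has a path to the output, and $k$ is at most the number of inputs.

Make $k+1$ copies of the gates, all sharing the same input nodes. Give each output gate one *dangling* outgoing wire. Order the wires leaving each node, and let $w^+$ be the successor of a wire $w$ in this order, if it has one.

- Each wire $w$ has an agent $a_w$ and a house $h_w$. For a node $g$, we write $h_g$ for the house of its first outgoing wire.
- Each OR gate $g$ has a further house $c_g$.
- Each input $x$ has an agent $b_x$, and each dangling wire $w$ has a second agent $z_w$.
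- Each agent $a$ has a private house $p(a)$. In particular, $m\ge n$.

For an input $x$, and for a wire $w$ entering a gate $g$, the rankings begin with

$$b_x:\ h_x\succ p(b_x),\qquad\qquad a_w:\ h_w\succ h_{w^+}\succ c_g\succ h_g\succ p(a_w).$$

Entries that do not exist are omitted, and the remaining houses follow in any order. For a dangling wire $w$, agent $z_w$ has any ranking that begins with $p(z_w)$. Agent $a_w$ has the same ranking with $h_w$ moved to the top.

We show that a satisfying assignment with at most $k$ true inputs gives total envy at most $k$, and that an allocation with at most $k$ envious agents gives such an assignment. The number of envious agents never exceeds the total envy, so this proves the theorem for both problems.

**The forward direction.** Give each wire the truth value of the node it leaves. All dangling wires are true. If $w$ is true, allocate $h_w$ to $a_w$. If $w$ is false and enters a true gate $g$, then $g$ is an OR gate and $w$ is its only false incoming wire; allocate $c_g$ to $a_w$. Everyone else receives her private house.

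The agents of true wires and the agents $z_w$ have their first choices. If a false wire $w$ enters $g$, then $h_w$ and $h_{w^+}$ are unallocated. If $g$ is false too, then so are $c_g$ and $h_g$. In either case $a_w$ is envy-free. Finally, $b_x$ envies one agent if $x$ is true and nobody otherwise. The total envy is at most $k$.

**The reverse direction.** Say that $b_x$ belongs to $x$, and that $a_w$ and $z_w$ belong to the node that $w$ leaves. Set an input to true exactly when an envious agent belongs to it. At most $k$ inputs are true. Among the $k+1$ copies, choose one in which no envious agent belongs to a gate, and evaluate it. All agents belonging to its false nodes, including false inputs, are envy-free.

An envy-free agent holds her favorite allocated house. Hence

$$\text{two envy-free agents have different favorite allocated houses.}\tag{2}$$

We claim that $h_w$ is unallocated for every wire $w$ leaving a false node $g$ of the chosen copy, including a false input. We use induction in topological order. First we find an envy-free agent, different from the agent of the first wire leaving $g$, who ranks only unallocated houses above $h_g$.

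- If $g$ is an input, take $b_g$.
- If $g$ is an AND gate, take $a_w$ for a false incoming wire $w$. By induction, $h_w$ and $h_{w^+}$ are unallocated.
- If $g$ is an OR gate, both incoming wires are false. By induction, both of their agents rank only unallocated houses above $c_g$. By (2), $c_g$ is unallocated, so either agent will do.

The agent of the first wire leaving $g$ is envy-free and ranks $h_g$ first. So $h_g$ is unallocated by (2). Next, suppose that $w$ leaves $g$ and $h_w$ is unallocated. Applying (2) to $a_w$ and $a_{w^+}$ shows that $h_{w^+}$ is unallocated. This proves the claim.

If the output were false, the house of its dangling wire $w$ would be unallocated. The envy-free agents $a_w$ and $z_w$ would then rank the allocated houses identically, contrary to (2). So the assignment satisfies the circuit. ∎

### 4.3 Parameterized Results for OHA

Our algorithm for $d=2$ uses the random separation technique of Cai, Chan and Chan [3], in its deterministic form.

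**Theorem 9.** *OHA and UHA are solvable in time $2^{O(k)}m^{O(1)}$ on $(2,\infty)$-instances.*

*Proof.* Reduce the instance. By Lemma 5, we seek a largest set $S$ of cost at most $k$, where the cost is $\sigma$ for OHA and $\tau$ for UHA. Fix such a set. In both cases $\sigma(S)\le k$.

A *thread* is a component of the subgraph of $\Gamma$ induced by the houses of degree two. A *piece* is a thread or a single house of degree at least three. By Lemma 5 and maximality, $S$ is a union of pieces.

Let $\partial$ be the number of agents who value exactly one house of $S$. We have $|N(S)|=e(S)+\partial$ and $\sum_{h\in S}\deg(h)=2e(S)+\partial$. Therefore

$$\sum_{h\in S}(\deg(h)-2)+\partial=2\sigma(S)\le2k.$$

It follows that at most $2k$ pieces outside $S$ are adjacent to $S$. It also follows that $S$ has at most $2k$ houses of degree at least three, and that their degrees sum to at most $6k$. Each thread in $S$ is either adjacent to one of these houses or a component of $\Gamma[S]$. There are at most $k$ components, because each has positive surplus. So $S$ consists of at most $9k$ pieces.

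Apply Fact B to the set of pieces with $\ell=11k$. For each member of the family, let $U$ be the union of its pieces. Find a largest union of components of $\Gamma[U]$ of cost at most $k$. Costs are additive nonnegative integers, so the knapsack dynamic program does this in polynomial time.

Some $U$ contains all pieces of $S$ and avoids all other pieces adjacent to $S$. For this $U$, the set $S$ is a union of components of $\Gamma[U]$. Hence the largest set found has size $|S|$. ∎

For $d=3$, we adapt the Clique reduction of [16] by spreading each vertex agent over a chain.

**Theorem 10.** *OHA is W[1]-hard on $(3,3)$-instances, parameterized by $k$.*

*Proof.* Let $(X=(V,E),t)$ be an instance of Clique with $\nu=|V|\ge t\ge2$ and $|E|\ge\binom t2$.

- For each $v\in V$, arrange agents $a_{v,u}$, $u\in V$, in a row. For every two consecutive agents, create a house valued by both. This is the *chain* of $v$.
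- For each $uv\in E$, create a house valued by $a_{u,v}$, by $a_{v,u}$ and by one new agent $a_{uv}$.

Set $k=t$ and $q=t(\nu-1)+\binom t2$.

**The forward direction.** Select the chains and edge houses of a $t$-clique. Match each selected edge house to its new agent, and match all but one agent of each selected chain within that chain. Exactly $t$ loads are positive.

**The reverse direction.** By (1), $\sigma(S)\le t$. Each selected edge house is offset in $\sigma(S)$ by its new agent. If $N(S)$ contains $j\ge1$ agents of a chain, then $S$ contains at most $j-1$ of its houses. Hence $N(S)$ meets at most $t$ chains, and $S$ has at most $t(\nu-1)$ chain houses. So $S$ has at least $\binom t2$ edge houses, whose edges span at most $t$ vertices. These edges form a clique. ∎

The matching upper bound uses the pushing argument for important separators, which is due to Marx [17].

**Theorem 11.** *Binary OHA, parameterized by $k$, belongs to W[1].*

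*Proof.* Reduce the instance and fix a matching $M$ that saturates $H$. By (1), we must decide whether some $S$ has $|S|\ge q$ and $\sigma(S)\le k$.

Define a digraph $D$ on $A\cup\{z\}$, where $z$ is a new vertex. For each house $h$, add arcs from $M(h)$ to all other agents who value $h$. Add an arc from each unmatched agent to $z$. Let $\operatorname{Out}(U)$ be the set of vertices outside $U$ that have an in-neighbor in $U$.

Call $U\subseteq A$ *admissible* if $z\notin\operatorname{Out}(U)$ and $|\operatorname{Out}(U)|\le k$. The first condition says that $U=M(S)$ for some $S\subseteq H$. In that case $\operatorname{Out}(U)=N(S)\setminus M(S)$ has size $\sigma(S)$. So we seek an admissible set of size at least $q$.

For a matched agent $u$, let $\mathcal I_u$ be the family of important $u$–$z$ separators of size at most $k$. For $W\subseteq A$, let $g(W)$ count the matched agents $u$ such that $W$ contains a member of $\mathcal I_u$.

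**Claim.** *The largest size of an admissible set is $\max_{|W|\le k}g(W)$.*

Given $W$ with $|W|\le k$, choose $Y_u\in\mathcal I_u$ with $Y_u\subseteq W$ for each counted agent $u$. Let $U$ be the union of the sets $R(u,Y_u)$. Then $U\subseteq A$ and $\operatorname{Out}(U)\subseteq W$. So $U$ is admissible and $|U|\ge g(W)$.

Conversely, let $U$ be a largest admissible set and put $W=\operatorname{Out}(U)$. For $u\in U$, the set $W$ is a $u$–$z$ separator. Choose a minimal separator $Y\subseteq W$ and put $R=R(u,Y)$. Minimality gives $Y=\operatorname{Out}(R)$.

Suppose that $Y$ is not important. Then some separator $Y'$ has $|Y'|\le|Y|$ and $R'=R(u,Y')\supsetneq R$. Every vertex of $Y$ has an in-neighbor in $R'$, so $Y\subseteq R'\cup Y'$. Consequently,

$$\operatorname{Out}(U\cup R')\subseteq(W\setminus R')\cup Y'\subseteq(W\setminus Y)\cup Y',$$

and $U\cup R'$ is admissible. A path within $R'$ from $u$ to $R'\setminus R$ passes through $Y$, which is disjoint from $U$. So $U\cup R'$ is larger than $U$, a contradiction. Thus $Y\in\mathcal I_u$, and $g(W)\ge|U|$. This proves the claim.

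It remains to evaluate $g(W)$ in a number of steps that depends only on $k$. By inclusion–exclusion,

$$g(W)=\sum_{Y\subseteq W}\gamma(Y),\qquad\text{where}\qquad\gamma(Y)=\sum_{u\text{ matched}}\ \sum_{\substack{\emptyset\ne\mathcal F\subseteq\mathcal I_u\\ \bigcup\mathcal F=Y}}(-1)^{|\mathcal F|+1}.$$

By Fact C, there are at most $|A|2^{4^k}$ pairs $(u,\mathcal F)$. We compute all nonzero values $\gamma(Y)$ with $|Y|\le k$ deterministically in FPT time. We store them in a trie keyed by the sorted elements of $Y$, in which each node holds an array indexed by the agents. A lookup then takes $O(k)$ steps.

Finally, we guess $W$, perform at most $2^k$ lookups, and accept if $g(W)\ge q$. This machine satisfies the characterization of W[1] in Section 2. ∎

**Proposition 12.** *For rankings with ties, OHA and UHA parameterized by $k$ belong to W[P].*

*Proof.* For OHA, guess at most $k$ agents, make them indifferent among all houses, and apply Fact A.

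For UHA, guess at most $k$ agent–house pairs. Let $B_a$ be the set of houses paired with $a$. Move $B_a$ into a new, lowest indifference class of $a$, and apply Fact A. If an allocation is envy-free for the modified rankings, then under the original rankings each $a$ envies only holders of houses in $B_a$. Its total envy is thus at most $k$. Conversely, an allocation of total envy at most $k$ becomes envy-free when each $B_a$ consists of the houses of the agents whom $a$ envies.

Both algorithms guess $O(k\log m)$ bits. ∎

Theorem 8 and Proposition 12 prove Theorem 2.

## 5 Egalitarian House Allocation

For EHA it is convenient to describe a selection by the set $R=H\setminus S$ of *deleted* houses. An agent is *heavy* if she values more than $k$ undeleted houses. Call $R$ *feasible* if the heavy agents can be matched to undeleted houses that they value. By Lemma 3, EHA asks for a feasible set of size at most $r=|H|-q$.

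### 5.1 Polynomial Time Algorithms for EHA

**Proposition 13.** *On $(d,\Delta)$-instances, EHA is solvable in polynomial time if $k=0$, or $k\ge d$, or $k\ge\Delta-1$.*

*Proof.* Fact A handles $k=0$. If $k\ge d$, no agent is heavy. If $k\ge\Delta-1$, take $R=\emptyset$. Any $j$ heavy agents are incident with at least $j\Delta$ edges of $G$, so they value at least $j$ houses. By Hall's theorem, $R$ is feasible. ∎

**Theorem 14.** *EHA is solvable in polynomial time on $(2,3)$-instances. For $k=1$, the minimum size of a feasible set is*

$$\sum_C\left\lceil\frac{e(C)-|C|}{2}\right\rceil,$$

*where $C$ ranges over the components of $\Gamma$.*

*Proof.* By Proposition 13, only $k=1$ remains. The heavy agents are then the edges of $\Gamma-R$, and we may consider each component $C$ separately.

After a feasible deletion, at most as many edges as vertices remain in $C$. Each deletion removes one vertex and at most three edges. So at least $(e(C)-|C|)/2$ deletions are needed.

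For the upper bound we use a standard parity orientation (see [5]). Fix a rooted spanning tree of $C$, and orient the other edges arbitrarily. Working from the leaves upward, orient the parent edge of each non-root vertex so that the vertex has odd in-degree.

Delete the vertices of in-degree at least two. The remaining edges have distinct heads, so this deletion is feasible. All in-degrees are at most three, and at least $|C|-1$ of them are odd. The number of deleted vertices is therefore

$$\sum_{h\in C}\left\lfloor\frac{\operatorname{indeg}(h)}2\right\rfloor\le\frac{e(C)-|C|+1}{2}.$$

The left side is an integer, so it is at most $\lceil(e(C)-|C|)/2\rceil$. ∎

### 5.2 Hardness Results for EHA

The first reduction follows the idea in [16] of forbidding the simultaneous allocation of two adjacent vertex houses. We keep these houses occupied, so that one agent per edge suffices.

**Theorem 15.** *For every fixed $k\ge1$, EHA is NP-complete on $(k+1,\max\{4,k+2\})$-instances.*

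*Proof.* Let $(X=(V,E),t)$ be an instance of Vertex Cover on a cubic graph, with $t\le|V|$. A *core* consists of $k+1$ houses and $k+1$ agents who value all of them.

- The gadget of $v\in V$ has a core, a house $h_v$, and an agent $a_v$. She values $h_v$ and $k$ houses of this core.
- The gadget of $uv\in E$ has a core and an agent $a_{uv}$. She values $h_u$, $h_v$ and $k-1$ houses of this core.

Every agent values $k+1$ houses. Core houses have degree at most $k+2$, and each $h_v$ has degree four. Set $r=t$.

**The forward direction.** Delete $h_v$ for each $v$ in a vertex cover. No agent $a_{uv}$ is heavy. Match the core agents within their cores, and match each heavy $a_v$ to $h_v$.

**The reverse direction.** For an edge $uv$, the gadgets of $u$, $v$ and $uv$ contain $3(k+1)+3$ agents, who together value only $3(k+1)+2$ houses. So a feasible set $R$ meets one of these three gadgets. Take every vertex whose gadget meets $R$, and one endpoint of every edge whose gadget meets $R$. This is a vertex cover of size at most $|R|$. ∎

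**Theorem 16.** *For $k=1$, EHA is NP-complete on $(3,3)$-instances.*

*Proof.* Let $(X=(V,E),t)$ be an instance of Independent Set on a cubic graph, with $t\le|V|$.

- Each vertex has a gadget with six houses $c,c',f,f',h,h'$ and six agents. Two agents value $\{c,c'\}$ and two value $\{f,f'\}$. An agent $y$ values $\{c,h\}$, and an agent $x$ values $\{f,h,h'\}$.
- In each gadget, $h$ is the *port* of one incident edge, and $h'$ is the port of the other two. Each edge $e$ has an agent $a_e$ who values its two ports, one at each endpoint.

This is a $(3,3)$-instance. Set $r=|E|-t$.

**The forward direction.** Let $I$ be an independent set of size $t$. Assign each edge to one endpoint, choosing the endpoint in $I$ if there is one. Let $s_v$ be the number of edges assigned to $v$. In the gadget of $v$, proceed as follows.

- If $s_v=0$, delete nothing. Match $y$ to $h$ and $x$ to $h'$.
- If $s_v=1$, delete $c$. Match the agent of the assigned edge to her port, and match $x$ to the other port.
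- If $s_v\ge2$, delete $h$ and $h'$.

Whenever a pair $\{c,c'\}$ or $\{f,f'\}$ is intact, match its two agents to it. All heavy agents are now matched. Since $s_v=3$ for $v\in I$, we have deleted at most $|E|-t$ houses.

**The reverse direction.** Fix a feasible set $R$ with $|R|\le r$ and a matching of the heavy agents. Say that $v$ *serves* an incident edge $e$ if the port of $e$ at $v$ is deleted or matched to $a_e$. Every edge is served by an endpoint. Let $r_v$ be the number of houses deleted from the gadget of $v$. Note that an intact pair $\{c,c'\}$ or $\{f,f'\}$ is always occupied by its own two agents.

If $r_v=0$, the six agents of the gadget occupy all six houses, and $v$ serves no edge.

Suppose that $r_v=1$. The deleted house is not $h'$, since otherwise $x$ and $y$ would both be heavy and both need $h$. If it is $f$ or $f'$, then $y$ occupies $h$. If it is $c$, $c'$ or $h$, then $x$ is heavy and occupies a port. In each case one port serves no edge, and the other serves at most one.

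Assign each edge to an endpoint that serves it, and let $s_v$ count the edges assigned to $v$. We have shown that $r_v\ge\min\{s_v,2\}$. The set $I=\{v:s_v=3\}$ is independent, and

$$|E|-t\ \ge\ \sum_v r_v\ \ge\ |E|-|I|.$$

Hence $|I|\ge t$. ∎

## 6 Utilitarian House Allocation

Proposition 6 and Theorem 9 give our algorithms for UHA. We now prove the two corresponding lower bounds.

### 6.1 Hardness Results for UHA

**Theorem 17.** *UHA is NP-complete on $(2,3)$-instances.*

*Proof.* Let $(X=(V,E),t)$ be an instance of Independent Set on a cubic graph, with $t\le|V|$. Put $L=3|V|+1$ and $p=|V|+|E|$. Again we construct $\Gamma$ and take its edges as the agents.

- For each $v\in V$, create a cycle made of a path $T_v$ of $L$ houses followed by three further houses, the *ports* of $v$.
- For each $uv\in E$, create a path $T_{uv}$ of $L$ houses. Join its ends to a port of $u$ and a port of $v$, using every port exactly once.

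We call these $p$ paths *long*. Set $q=pL$ and $k=p-t$. Ports have degree three and all other houses have degree two. By Lemma 5, the cost $\tau(S)$ is the number of ports in $S$ plus $\operatorname{tr}(S)$.

**The forward direction.** Select all long paths and the ports of an independent set of size $t$. Each vertex of this set yields a component that contains a cycle and four long paths. Every other long path is a tree component. The cost is $3t+(p-4t)=k$.

**The reverse direction.** Let $|S|\ge q$ and $\tau(S)\le k$. Fewer than $L$ houses lie outside $S$, so $S$ meets every long path. By Lemma 5, we may assume that $S$ contains all long paths.

Let $\pi_v$ count the ports of $v$ in $S$, and let $e_v$ count the edges of $\Gamma[S]$ incident with them. Put

$$\xi=\sum_C\max\{0,\ e(C)-|C|\},$$

where $C$ ranges over the components of $\Gamma[S]$. Then $\operatorname{tr}(S)=|S|-e(S)+\xi$ and $|S|-e(S)=p+\sum_v(\pi_v-e_v)$. Hence

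$$\tau(S)=p+\sum_{v\in V}(2\pi_v-e_v)+\xi.$$

If $\pi_v=3$, then $e_v=7$. Otherwise, the selected ports of $v$ are incident in $\Gamma[S]$ with at most $\pi_v$ cycle edges and with $\pi_v$ other edges, so $e_v\le2\pi_v$. With $J=\{v:\pi_v=3\}$, we obtain $\tau(S)\ge p-|J|+\xi$.

We can delete $\xi$ edges from $\Gamma[S]$ so that each component has at most one cycle. Thus $e(Z)-|Z|\le\xi$ for every $Z\subseteq S$. Let $Z$ consist of the cycles of the vertices in $J$ and the long paths of the edges of $X[J]$. This gives $\xi\ge|E(X[J])|$, and therefore

$$|J|-|E(X[J])|\ \ge\ p-\tau(S)\ \ge\ t.$$

Removing one endpoint of each edge of $X[J]$ from $J$ leaves an independent set of size at least $t$. ∎

### 6.2 Parameterized Results for UHA

For OHA, only the number of unmatched agents in $N(S)$ matters. For UHA it also matters who they are, and the next reduction uses them to encode a choice of sets.

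**Theorem 18.** *UHA is W[2]-hard on $(3,3)$-instances, parameterized by $k$.*

*Proof.* Consider an instance of Set Cover with sets $F_1,\dots,F_\mu$, a nonempty universe $\Omega$ and parameter $t\ge1$. We may assume $\mu\ge2$. A *choice* is a function $s:[t]\to[\mu]$. For $x\in\Omega$ and $i\in[t]$, define

$$B_{x,i}=\{(i,j):x\notin F_j\}\ \cup\ \{(i',j):i'<i,\ x\in F_j\}.$$

A choice *passes the test* $(x,i)$ if no pair $(i',s(i'))$ lies in $B_{x,i}$. This happens exactly when $F_{s(i)}$ is the first chosen set containing $x$. So the number of tests passed equals the number of elements covered.

Put $\ell=t|\Omega|+2$, $L=t\ell+t\mu$ and $r=t\ell+(t-1)|\Omega|L$. We build the instance from disjoint *blocks*. A block is a graph whose vertices are agents and whose edges are houses, with each house valued by its two ends.

- For each $i\in[t]$, the *selector* $T_i$ is a tree of maximum degree at most three, with more than $r$ edges and exactly $\mu$ leaves $z_{i,1},\dots,z_{i,\mu}$. A subdivided binary tree of polynomial size will do.
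- For each $(i,j)\in[t]\times[\mu]$, the *option* $O_{i,j}$ is a cycle of length $\ell$. The leaf $z_{i,j}$ also values one house of $O_{i,j}$.
- For each test $(x,i)$, there is a *test cycle* $Q_{x,i}$ of length $L$. For every $(i',j)\in B_{x,i}$, one agent of $O_{i',j}$ also values one house of $Q_{x,i}$.

Since $\ell\ge t|\Omega|$ and $L\ge t\mu$, we can choose these additional approvals so that no agent or house takes part in two of them. We thus have a $(3,3)$-instance of polynomial size. Set $q=|H|-r$ and $k=t$.

**The forward direction.** Let $s$ be a choice that covers $\Omega$. It fails exactly $(t-1)|\Omega|$ tests. Select all houses except those of the failed test cycles and of the options $O_{i,s(i)}$. This omits exactly $r$ houses.

An agent of an omitted cycle values no selected house, because $s$ fails every test linked to an option $O_{i,s(i)}$. Match the agents of each remaining cycle within that cycle. Root $T_i$ at $z_{i,s(i)}$, and match every other agent of $T_i$ to her edge toward the root. The $t$ roots have load one, and all other loads are zero.

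**The reverse direction.** Let $(S,M)$ be a selection of total load at most $t$. The *trace* of a block is its subgraph formed by the agents in $N(S)$ and the houses in $S$. Each block contributes to $\sigma(S)$ the number of vertices minus the number of edges of its trace.

At most $r$ houses are omitted, so the trace of each selector is a nonempty forest. It contributes its number of components, which is at least one. A cycle contributes at least zero, and contributes zero only if its trace is empty or the whole cycle. Hence $\sigma(S)\ge t$, and equality holds throughout (1). This has three consequences:

1. The trace of each selector is a tree.
2. Each cycle is either *present*, meaning that all its houses are in $S$, or *absent*, meaning that none of its agents is in $N(S)$.
3. Each unmatched agent in $N(S)$ values exactly one house of $S$.

By the third property, all agents of present cycles are matched. They value only cycle houses, and they are as numerous as the selected cycle houses, so they occupy all of these. The agents in the trace of $T_i$ can therefore be matched only to houses of that trace. One of them is unmatched, and she values exactly one selected house.

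Suppose that all options $O_{i,1},\dots,O_{i,\mu}$ are present. Then the trace of $T_i$ is a subtree containing every leaf, so it is all of $T_i$. Every agent of $T_i$ then values at least two selected houses, a contradiction. So for each $i$ we can pick $s(i)$ such that $O_{i,s(i)}$ is absent.

If a test cycle $Q_{x,i}$ is present, then each option indexed by $B_{x,i}$ has an agent in $N(S)$ and is present too. Hence $s$ passes this test. Since $L>t\ell$, at most $\lfloor r/L\rfloor=(t-1)|\Omega|$ test cycles are absent. So $s$ passes at least $|\Omega|$ tests and covers $\Omega$. ∎

*Proof of Theorem 1.* Hardness for a pair $(d,\Delta)$ carries over to all larger bounds. Part 1 follows from Proposition 6 and Theorems 7 and 17. Part 2 follows from Theorems 9, 10, 11 and 18.

The polynomial cases of Part 3 are Propositions 6 and 13 and Theorem 14. In the remaining cases, $1\le k\le\min\{d-1,\Delta-2\}$ and $(d,\Delta)\ne(2,3)$. If $\Delta\ge4$, Theorem 15 applies. Otherwise $\Delta=3$, $k=1$ and $d\ge3$, so Theorem 16 applies. ∎

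## 7 Conclusion

We have located the boundary between polynomial time and NP-completeness for all three envy objectives under every pair of degree bounds, and we have shown that OHA and UHA are W[P]-complete for rankings. For binary UHA with $d,\Delta\ge3$, we proved W[2]-hardness and membership in W[P], but we have not identified its exact parameterized class. It would also be interesting to know whether OHA and UHA admit kernels of size polynomial in $k$ when $d=2$.

## References

1. K. Abrahamson, R. Downey, M. Fellows. Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues. *Annals of Pure and Applied Logic* 73, 1995.
2. E. Aigner-Horev, E. Segal-Halevi. Envy-free matchings in bipartite graphs and their applications to fair division. *Information Sciences* 587, 2022.
3. L. Cai, S. M. Chan, S. O. Chan. Random separation: A new method for solving fixed-cardinality optimization problems. *IWPEC*, 2006.
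4. Y. Chen, J. Flum, M. Grohe. Machine-based methods in parameterized complexity theory. *Theoretical Computer Science* 339, 2005.
5. O. Chevalier, F. Jaeger, C. Payan, N. H. Xuong. Odd rooted orientations and upper-embeddable graphs. *Annals of Discrete Mathematics* 17, 1983.
6. R. Chitnis, M. Hajiaghayi, D. Marx. Fixed-parameter tractability of directed multiway cut parameterized by the size of the cutset. *SIAM Journal on Computing* 42, 2013. Numbering as in arXiv:1110.0259.
7. A. Dhar, A. Hota, P. Dey, S. Kolay. Minimizing envy and maximizing happiness in graphical house allocation. arXiv:2505.00296, 2025.
8. R. Downey, M. Fellows. *Fundamentals of Parameterized Complexity*. Springer, 2013.
9. J. Flum, M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.
10. J. Gan, W. Suksompong, A. Voudouris. Envy-freeness in house allocation problems. *Mathematical Social Sciences* 101, 2019.
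11. M. Garey, D. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.
12. H. Hosseini, M. Kumar, S. Roy. The degree of fairness in efficient house allocation. arXiv:2407.04664, 2024.
13. H. Hosseini, S. Roy, A. Sethia. Fair societies: Algorithms for house allocations. arXiv:2511.07022, 2025.
14. T. Inamdar, P. Jain, P. Pandey. Minimum envy graphical house allocation beyond identical valuations. arXiv:2601.15864, 2026.
15. N. Kamiyama, P. Manurangsi, W. Suksompong. On the complexity of fair house allocation. *Operations Research Letters* 49, 2021.
16. J. Madathil, N. Misra, A. Sethia. The cost and complexity of minimizing envy in house allocation. arXiv:2406.09744, 2024.
17. D. Marx. Parameterized graph separation problems. *Theoretical Computer Science* 351, 2006.
18. M. Naor, L. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. *FOCS*, 1995.
19. G. Philip, A. Rai, S. Saurabh. Generalized pseudoforest deletion: Algorithms and uniform kernel. *SIAM Journal on Discrete Mathematics* 32, 2018.
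20. S. Ueno, Y. Kajitani, S. Gotoh. On the nonseparating independent set problem and feedback set problem for graphs with no vertex degree exceeding three. *Discrete Mathematics* 72, 1988.
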